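# Stabilizing an Inviscid Vortex Sheet from a Distance: Geometric Conditions for Fixed and Moving Actuators

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier truncations of the linearized Birkhoff–Rott equation can be controlled by remote sinks/sources when actuator pairs outnumber the retained wavenumbers. We ask what replaces this count for the nonlinear equation, without truncation or regularization. Our answer uses the *shadow* of the actuation: an actuator at $x+iy$ at time $t$ marks the point $x+i(|y|+t/2)$ of the periodic complex plane. Suppose the shadow of an open actuation region contains the graph of a periodic function. Then every sufficiently small perturbation, analytic in a strip containing that graph, is driven exponentially to a flat sheet by an open-loop control of proportional size. If instead the closed shadow leaves a passage to infinity, even the fundamental unstable mode cannot be held with state and control proportional to its amplitude. In this sense no finite array of fixed point actuators stabilizes the sheet, whereas two arbitrarily small discs moving in opposite directions do. A single disc of diameter $d$ and top speed $v$ suffices, on a suitable path and for a wide enough strip, if $(d/L)^2+(2v/\Delta U)^2>1$, where $L$ is the period and $\Delta U$ the velocity jump. It fails on every path if the inequality is reversed.

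**Keywords:** Vortex instability, Instability control, Shear layers, Moving actuators

## 1. Introduction

The Kelvin–Helmholtz instability is the first step in the roll-up of a shear layer, and hence a natural target for flow control. Its most severe form occurs on an inviscid vortex sheet, where the growth rate is proportional to the wavenumber. An actuator at distance $b$ influences wavenumber $n$ only through a factor $e^{-nb}$, so the fastest modes are the hardest to reach.

The sheet obeys the Birkhoff–Rott equation. Analytic data give local solutions (Sulem et al., 1981), and under mild regularity assumptions analyticity is also necessary (Lebeau, 2002; Wu, 2006). Singularities travel through the complexified circulation variable and can reach the sheet in finite time (Moore, 1979; Caflisch & Orellana, 1986; Cowley et al., 1999). Duchon & Robert (1988) constructed global solutions near the flat sheet, for which only half of the initial data can be prescribed.

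Control of this model was taken up by Protas & Sakajo (2018), who placed $N_c$ point sinks/sources on each side of the sheet. They showed that the linearization truncated at wavenumber $N$ is generically controllable when $N_c>N$, and numerically stabilized nonlinear discretizations. As $N\to\infty$, their condition calls for a continuous distribution of actuators. Rigorous nonlinear results exist for point vortices (Dorsz & Glass, 2022; Ammari et al., 2026) and for water waves with surface tension (Alazard et al., 2018), but those problems are well posed. The closest mathematical work concerns linear equations. Koenig (2017) used Runge's theorem to disprove null controllability of the half-heat and Grushin equations, and Hartmann & Koenig (2025) studied the controllable states of the former. For the latter, Duprez & Koenig (2020) gave a sufficient condition in terms of a path crossing the control region. Moving control regions for waves were treated by Le Rousseau et al. (2017).

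In this study we ask where the actuators must be, and how they must move, to stabilize the untruncated nonlinear sheet. We obtain a sufficient and a necessary geometric condition. Apart from borderline cases, they match for fixed actuators and give the exact threshold for one disc with a speed limit. We have found no earlier stabilization theorem for the unregularized nonlinear equation. The model is introduced in §2 and the results are stated in §3. Our analytical approach is developed in §4, the theorems are proved in §5, and conclusions follow in §6. Two appendices contain the underlying estimates.

## 2. Controlled Vortex Sheets

We work on the cylinder $\mathcal C=\mathbb C/2\pi\mathbb Z$, whose points are written $x+iy$, and set $f^*(\gamma)=\overline{f(\bar\gamma)}$. A sheet $z=\gamma+\zeta(\gamma,t)$, with $\zeta$ $2\pi$-periodic, evolves according to

$$
\partial_t z^*=V[z]+W(z,t),\qquad V[z]=\frac1{4\pi i}\,\mathrm{pv}\!\int_0^{2\pi}\cot\frac{z(\gamma)-z(\gamma')}{2}\,d\gamma' , \tag{1}
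$$

where $W$ is the complex velocity due to the actuators. The undisturbed streams have velocity $-1/2$ above the sheet and $1/2$ below it. We write $\langle f\rangle$ for the mean, $\Pi f=f-\langle f\rangle$, and $\Pi_\pm$ for the projections on positive and negative wavenumbers. Analyticity is measured by

$$
|f|_R=\sum_n e^{R|n|}|\hat f_n|,\qquad \|\zeta\|_R=|\langle\zeta\rangle|+|\zeta_\gamma|_R .
$$

### 2.1 Kelvin–Helmholtz Instability

The linear part of $V$ is $\frac i2|D|\zeta$, where $|D|$ multiplies $\hat\zeta_n$ by $|n|$. Put $F=V[z]-\frac i2|D|\zeta+W(z,t)$ and

$$
u=\zeta^*+i\zeta,\qquad s=\zeta^*-i\zeta .
$$

Then (1) becomes

$$
\partial_tu=\tfrac12|D|u+F+iF^*,\qquad \partial_ts=-\tfrac12|D|s+F-iF^* . \tag{2}
$$

For real $\gamma$, the unstable component $u$ takes values in $(1+i)\mathbb R$ and the stable component $s$ in $(1-i)\mathbb R$. Combinations of unstable eigenmodes have the form $\zeta=(1-i)\varphi$ with $\varphi$ real, and for them $s=0$.

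### 2.2 Actuation

An *actuation region* is a set $\omega\subset\{b\le|y|\le b'\}\times(0,\infty)$ of positions and times, where $0<b<b'<\infty$. A *control* is a bounded Borel family of complex measures $G(t)$, supported in $\{w:(w,t)\in\bar\omega\}$, with total variation $|G(t)|$. It induces

$$
W(\chi,t)=\frac1{4\pi i}\int\cot\frac{\chi-w}{2}\,G(dw,t).
$$

The real part of $G$ represents vortices and its imaginary part sinks/sources. Finite sums of Dirac masses give the model of Protas & Sakajo. As in that model, no solid walls are included.

A *global solution* is a function $\zeta$, continuous on $t\ge0$ in the norm $\|\cdot\|_0$, that satisfies (1) in time-integrated form. Its *size* is

$$
M=\sup_{t\ge0}\big(\|\zeta(t)\|_0+|G(t)|\big).
$$

Only small sizes matter below, and for these all terms of (1) are well defined (Appendix A).

**Definition.** The region $\omega$ *stabilizes the sheet in width $R$* if there is a constant $C$ such that every $\zeta_0$ with $\|\zeta_0\|_R$ small enough admits a control and a global solution with $\zeta(0)=\zeta_0$ and $M\le C\|\zeta_0\|_R$.

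We do not require decay, which strengthens the negative results. The positive result will provide it.

Let $g_1$ and $g_2$ be the restrictions to $y>0$ of $G/2i$ and of its conjugate reflection $(G/2i)^*$. Expanding the cotangent gives, for $n\ge1$,

$$
\widehat W_{-n}=\frac i\pi\int e^{inw}g_1(dw),\qquad \widehat{W^*}_{-n}=\frac i\pi\int e^{inw}g_2(dw).
$$

Suppose that $\|\zeta(t)\|_\rho+|G(t)|\le\delta$ for all $t$, with $\delta$ small and $\rho\in\{0,b/2\}$. Then $|F-W|_\rho\le C\delta^2$ by Appendix A. Since $u$ stays bounded, (2) forces

$$
\hat u_{-n}(0)=\frac1{\pi i}\int_0^\infty\!\!\int e^{in(w+it/2)}\,(g_1+ig_2)(dw,t)\,dt+O(\delta^2e^{-\rho n}),\qquad n\ge1 . \tag{3}
$$

Position and time enter the integral only through $w+it/2$. With the notation $w^\sharp=\Re w+i|\Im w|$, we therefore define the *shadow* of $\omega$ as

$$
\Sigma=\{w^\sharp+it/2:(w,t)\in\omega\}\subset\mathcal C .
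$$

## 3. Geometric Characterization of the Actuation

Our main result says that a shadow which closes around the cylinder as a graph is sufficient.

**Theorem 1.** *Let $\omega$ be open, let $\Sigma$ contain the graph $y=h(x)$ of a continuous $2\pi$-periodic function, and let $R>\max h$. Then $\omega$ stabilizes the sheet in width $R$. The control can be chosen to consist of sinks/sources only, to be smooth in space and compactly supported in $\omega$, and to have zero net flux on each side of the sheet at all times. The solution satisfies*

$$
\|\zeta(t)-m_\infty\|_{b/2}\le Ce^{-t/2}\|\zeta_0\|_R
$$

*for some $m_\infty\in\mathbb C$.*

For the converse, let $\Omega$ be the component of $\mathcal C\setminus\bar\Sigma$ containing the real axis, and let $R_*=\sup\{y:x+iy\in\Omega\}$.

**Theorem 2.** *If $R<R_*$, then $\omega$ does not stabilize the sheet in width $R$. If $R_*=\infty$, there is no sequence $\varepsilon\to0$ along which the data $\varepsilon(1-i)\cos\gamma$ admit global solutions of size $O(\varepsilon)$.*

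### 3.1 Control with Fixed Actuators

For fixed actuators the obstruction persists when the requirement of proportional size is dropped.

**Theorem 3.** *Let $\omega=\omega_0\times(0,\infty)$, and suppose that a segment $x_0+i[-H,H]$, $H>0$, misses $\overline{\omega_0}$. There is $\delta_0>0$ such that, for every real trigonometric polynomial $\varphi$, every global solution starting from $(1-i)\varphi$ has size*

$$
M\ge\delta_0\min\{1,|\varphi'(x_0+iH)|\}.
$$

**Corollary 1.** *Let $\omega=\omega_0\times(0,\infty)$.*

*(a) If $\omega_0$ is open and meets every segment $x+i(-R,R)$, then $\omega$ stabilizes the sheet in width $R$.*

*(b) If some segment $x_0+i[-R,R]$ misses $\overline{\omega_0}$, there are data with arbitrarily small $\|\zeta_0\|_R$ that admit no global solution of size below a fixed $\delta_0>0$.*

*Proof.* In (a), compactness gives $R'<R$ with the same property, so $\Sigma$ contains the line $y=R'$. In (b), apply Theorem 3 with $H$ slightly larger than $R$ and $\varphi=e^{-nH}\cos n\gamma$, $n\to\infty$. ∎

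Part (b) applies, for every $R$, to every finite array of point actuators. It covers any feedback law whose output is small when the state is small.

Only the union of the vertical projections matters in (a). Staggered slots thus suffice once they cover slightly more than half of each side, whereas aligned slots can leave no gap. In the truncated problem of Protas & Sakajo, it is the staggered arrangement that is degenerate.

### 3.2 Control with Moving Actuators

**Corollary 2.** *Let $v>0$ and $0<r<b_0$. Two open discs of radius $r$, centred at $-vt+ib_0$ and $vt\pm ib_0$, stabilize the sheet in every width $R>b_0+\pi/(2v)$.*

*Proof.* The shadow contains the graph of $h(x)=b_0+|x|/(2v)$, $|x|\le\pi$. ∎

With $v=1/2$ and the lower sign, the discs simply drift with the two undisturbed streams.

**Corollary 3.** *Consider one open disc of radius $r>0$ whose centre $w(t)$ has speed at most $v$, and which stays in some band $b\le|y|\le b'$. If*

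$$
(r/\pi)^2+4v^2>1,
$$

*there are a path and a width in which it stabilizes the sheet. If the left side is less than one, it does so for no path and no width.*

*Proof.* By reflection we may take the disc above the sheet. Its shadow is the $r$-neighbourhood of the curve $\xi(t)=w(t)+it/2$.

In the first case, choose $\vartheta\in[0,\pi/2)$ with $\sin\vartheta\le2v$ and $\pi\cos\vartheta<r$. Start high enough, move with velocity $\frac12e^{-i\vartheta}\sin\vartheta$ for a long finite time, and then stop. The curve $\xi$ contains a long segment at angle $\vartheta$ to the vertical. Its neighbourhood has a horizontal section of length $2r/\cos\vartheta>2\pi$, so Theorem 1 applies.

In the second case, $\dot\xi$ makes an angle at most $\vartheta=\arcsin2v$ with the upward vertical. Hence $\xi$ lies on a graph $x=\ell(y)$, $y\in\mathbb R$, with Lipschitz constant $\tan\vartheta$. On $\bar\Sigma$ we have $|x-\ell(y)|\le r/\cos\vartheta<\pi$. The curve $x=\ell(y)+\pi$ therefore lies in $\Omega$, and $R_*=\infty$. ∎

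## 4. Analytical Approach

The difficulty in Theorem 1 is a loss of analyticity. By (3), the linearized problem can be solved for data analytic up to the graph. Cauchy–Kovalevskaya estimates control the nonlinear error only on a smaller domain, where the same actuators can no longer cancel it. We avoid this loss by following the nonlinear characteristics exactly.

### 4.1 Solutions on the Real Axis

The functional $V$ is invariant under translations and has zero mean. Subtracting $\langle\zeta\rangle$ from the sheet, and translating the control with it, therefore reduces (1) to

$$
\partial_tz^*=V[z]+\Pi\,W(z,t),\qquad\langle\zeta\rangle=0 . \tag{4}
$$

Formula (3) also holds for (4). The next lemma is the construction of Duchon & Robert (1988) with a forcing term added, and is proved in Appendix A.

**Lemma 1.** *Let $s_0$ have zero mean and values in $(1-i)\mathbb R$, and let $G$ be supported in $|y|\ge b$. If $\delta=|s_0'|_{b/2}+\sup_t|G(t)|$ is small enough, (4) has a global solution with $s(0)=s_0$ and $\sup_t\|\zeta\|_{b/2}\le C\delta$. In this norm it is a Lipschitz function of $G$. It is unique among solutions with $s(0)=s_0$ and $\sup_t\|\zeta\|_0$ below a fixed small constant.*

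*If $G=0$ for $t\ge T$ and $\delta$ is small depending on $T$, then $\|\zeta(t)\|_{b/2}\le C_T\delta e^{-t/2}$.*

### 4.2 Extension along Complex Characteristics

Fix $H\ge b$ and set $a=b/8$, $T=4H$ and $\mathcal S=\{a\le y\le H\}$. Let $\partial,\bar\partial$ be the Wirtinger derivatives, and let $\|\cdot\|_{(k)}$ be the supremum over $t$ of the spatial $C^{k,1/2}$ norm. From now on $G(t)$ has a density.

The sheet induces holomorphic velocities $U_+$ above it and $U_-$ below it, with boundary values $V\mp1/(2z_\gamma)$. Define

$$
z_1=z,\quad z_2=z^*,\quad A_1=U_++W,\quad A_2=(U_-+W)^* .
$$

Then $\bar\partial A_k=g_k$ on $y\ge a/4$. The solution of Lemma 1 is injective on $|y|<b/2$, so (4) and its conjugate continue to $0<y<b/2$. Up to functions of $t$ alone, they read

$$
\partial_tz_2=\frac1{2\partial_\gamma z_1}+A_1(z_1,t),\qquad \partial_tz_1=-\frac1{2\partial_\gamma z_2}+A_2(z_2,t).
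$$

The principal part is the localized equation of Caflisch & Semmes (1990). Introduce

$$
P_k=\log\partial_\gamma z_k,\qquad Y_\pm=P_2\pm iP_1,\qquad c=\tfrac12e^{-P_1-P_2}.
$$

Differentiation in $\gamma$ gives $(\partial_t\mp ic\,\partial)Y_\pm=J_\pm$, where

$$
J_\pm=(\partial A_1)(z_1,t)\,e^{P_1-P_2}\pm i\,(\partial A_2)(z_2,t)\,e^{P_2-P_1}.
$$

Holomorphic continuation stops at the actuators. Following an idea of Lewy (1929; see also Garabedian, 1964), we pass to the *real* vector fields

$$
L_\pm=\partial_t+\lambda_\pm\partial+\bar\lambda_\pm\bar\partial,\qquad\lambda_\pm=\mp ic,
$$

which act on holomorphic functions as $\partial_t\mp ic\,\partial$. With $A_k$ given by the solution of Lemma 1, we consider the system

$$
L_\pm Y_\pm=J_\pm,\qquad\partial_yz_k=ie^{P_k},\qquad \big[e^{P_2}-1-i(e^{P_1}-1)\big]_{t=0}=s_0' . \tag{5}
$$

Here $P_k$ and $c$ are regarded as functions of $Y=(Y_+,Y_-)$, and the first equation is understood along characteristics.

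**Lemma 2.** *Let $s_0$ be holomorphic near $|y|\le H$, and let $\delta=|s_0'|_{b/2}+\|s_0'\|_{(1)}+\|G\|_{(1)}$ be small enough. Then (5) has a continuous solution on $\mathcal S\times[0,\infty)$ that agrees with the holomorphic one for $y\le2a$ and satisfies*

$$
\|Y\|_{(1)}+\|z_k-\gamma\|_{(1)}\le C\delta .
$$

*For fixed $s_0$, the map $G\mapsto(Y,z_1,z_2)$ is Lipschitz in the norms $\|\cdot\|_{(0)}$.*

The proof is in Appendix B. Since $c=\frac12+O(\delta)$, a $+$ characteristic descends almost vertically as time increases, and a $-$ characteristic descends as time decreases. Each crosses $\mathcal S$ in time less than $T$.

The next lemma locates the failure of holomorphy. Write $\mu_\pm=\bar\partial Y_\pm$, and let $X(\gamma,t)$ be the $+$ characteristic with $X(\gamma,0)=\gamma$.

**Lemma 3.** *(a) Let $\mathcal D\subset\mathcal S\times[0,\infty)$ contain, with each of its points, the vertical segment below it, the future of its $+$ characteristic and the past of its $-$ characteristic, as long as these remain in $\mathcal S\times[0,\infty)$. If $(\partial g_k)(z_k,t)=0$ on $\mathcal D$ for $k=1,2$, then $\mu_\pm=0$ on $\mathcal D$.*

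*(b) In $C^{0,1/2}(\mathcal S)$,*

$$
\mu_+(\gamma,0)=-\int_0^T\big[(\partial g_1)(z_1,t)+i(\partial g_2)(z_2,t)\big]\Big|_{X(\gamma,t)}\,dt+O(\delta^2),
$$

*where the integrand is zero after the characteristic leaves $\mathcal S$.*

*Proof.* The second equation of (5) gives

$$
\bar\partial z_k(x+iy)=i\int_a^y\bar\partial e^{P_k}(x+iy')\,dy' . \tag{6}
$$

We differentiate the first equation, which is legitimate in its integrated form because the flows and sources are $C^1$ in space:

$$
L_\pm\mu_\pm=\bar\partial J_\pm-(\bar\partial\lambda_\pm)\,\partial Y_\pm-\overline{\partial\lambda_\pm}\,\mu_\pm .
$$

Both $\bar\partial P_k$ and $\bar\partial\lambda_\pm$ are bounded combinations of $\mu_+$ and $\mu_-$. Moreover,

$$
\bar\partial\big[(\partial A_k)(z_k)\big]=(\partial^2A_k)(z_k)\,\bar\partial z_k+(\partial g_k)(z_k)\,\overline{\partial z_k},
$$

and $\|\partial A_k\|_{(1)}\le C\delta$ by Appendix B. Hence

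$$
L_\pm\mu_\pm=q_1\,(\partial g_1)(z_1)\pm iq_2\,(\partial g_2)(z_2)+\mathcal K_\pm . \tag{7}
$$

Here $\mathcal K_\pm$ is a linear combination of $\mu_+,\mu_-,\bar\partial z_1,\bar\partial z_2$. Its coefficients, and also $q_k-1$, are $O(\delta)$ in $\|\cdot\|_{(0)}$. All terms of (7) vanish for $y\le2a$. The last equation of (5) gives $|\mu_-|\le C\delta(|\mu_+|+|\mu_-|)$ at $t=0$.

Integrate (7) forward for $\mu_+$ and backward for $\mu_-$. Under the assumptions of (a), and using (6), we get $\sup_{\mathcal D}|\mu|\le C\delta\sup_{\mathcal D}|\mu|$, so $\mu=0$ there. Part (b) follows by integrating (7) along $X$, since $\|\mathcal K_+\|_{(0)}\le C\delta^2$ and $\|\partial g_k\|_{(0)}\le C\delta$. ∎

## 5. Proofs of the Main Results

### 5.1 Obstructions to Stabilization

*Proof of Theorem 2.* We adapt the Runge argument of Koenig (2017). Define the compact sets

$$
K=e^{i\bar\Sigma}\cup\{0\},\qquad K_t=\{e^{i(w^\sharp+it/2)}:(w,t)\in\bar\omega\}\subset K\setminus\{0\}.
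$$

The unbounded component of $\mathbb C\setminus K$ is $e^{i\Omega}$, and $|\sigma|\le e^{-t/2}$ on $K_t$.

Suppose the data $\varepsilon(1-i)\cos n\gamma$ have global solutions of size at most $M_n\varepsilon$ along a sequence $\varepsilon\to0$. For these data, $\hat u_{-l}(0)=(1+i)\varepsilon\,\delta_{ln}$ when $l\ge1$. Let $p=\sum p_l\sigma^l$ be a polynomial. Multiply (3), with $\rho=0$ and index $l+1$, by $p_l$ and sum over $l$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives

$$
|p_{n-1}|\le CM_n\int_0^\infty e^{-t/2}\max_{K_t}|p|\,dt . \tag{8}
$$

If $\omega$ stabilizes the sheet in width $R$, we may take $M_n=Cne^{nR}$. For any $|\sigma_0|<e^{-R}$, summing (8) against $|\sigma_0|^{n-1}$ then yields

$$
|p(\sigma_0)|\le C'\max_K|p|
$$

for all $p$. If $R<R_*$, we can choose $\sigma_0\in e^{i\Omega}$. This contradicts Runge's theorem.

If $R_*=\infty$, then $0$ lies on the boundary of the polynomially convex set $\hat K=\mathbb C\setminus e^{i\Omega}$. Every such point is a peak point (Gamelin, 1969): some uniform limit $p$ of polynomials on $\hat K$ has $p(0)=1$ and $|p|<1$ elsewhere. For $n=1$, (8) applies to all powers of $p$. Its left side is then $1$, while its right side tends to zero by dominated convergence. ∎

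*Proof of Theorem 3.* Choose $\tau>0$ with $4\tau$ smaller than $H$ and than the distances from $\overline{\omega_0}$ to the segment and to the real axis. Consider a global solution of small size $M$.

Pass to (4) and mollify $G$ with a radial kernel of radius $\tau$. By the mean value property, $W$ is unchanged near the sheet. The new control satisfies $\|G\|_{(1)}\le CM$, and its support is at distance at least $2\tau$ from the segment and the real axis. By uniqueness, our solution is that of Lemma 1 with $s_0=0$ and $b=2\tau$, so Lemma 2 applies.

Let $\mathcal D$ be the product of $[0,\infty)$ with the triangle

$$
\{x+iy\in\mathcal S:|x-x_0|\le\tau(1-y/H)\}.
$$

The characteristics deviate from the vertical by $O(M)$, and $z_k=\gamma+O(M)$. For small $M$, Lemma 3(a) therefore applies. Thus $e^{P_1(\cdot,0)}$ is holomorphic inside the triangle, and equals $1+(1-i)\varphi'$ by the identity theorem. At the apex we obtain $|\varphi'(x_0+iH)|\le CM$. ∎

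### 5.2 Construction of the Control

We now prove Theorem 1. Since $\Sigma$ is open, we may assume $h$ is smooth. Fix $H$ with $\max h<H<R$, and let $D=\{y<h(x)\}$.

Let $\mathcal H$ be the space of holomorphic functions on $D$ that tend to zero as $y\to-\infty$ and belong to $C^{1,1/2}(\{a\le y\le h(x)\})$, with the latter norm. By the maximum principle and the Arzelà–Ascoli theorem, its closed balls are compact for uniform convergence.

Let $u_0,s_0$ be the components of $\Pi\zeta_0$, and put $f_0=\Pi_-u_0'$. Set $\varepsilon=C_1\|\zeta_0\|_R$, with $C_1\ge1$ chosen so that $\|f_0\|_{\mathcal H}\le\varepsilon/2$. To each $f\in\mathcal H$ with $\|f\|_{\mathcal H}\le\varepsilon$ we will associate a control. The solution of Lemma 1 for this control and for $s_0$ then defines

$$
\mathcal F(f)=\Pi_-u_\gamma(\cdot,0),
$$

and our aim is to solve $\mathcal F(f)=f_0$. All constants below are independent of $\varepsilon$ and $f$.

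**Step 1: pulses.** By compactness, the graph is covered by finitely many discs $B_j=B(w_j^\sharp+it_j/2,r_j)$ centred on it, with $5r_j<\pi$ and

$$
\overline B(w_j,5r_j)\times[t_j-r_j,t_j+r_j]\subset\omega .
$$

These time intervals lie in $(0,T)$. Let $I_1$ and $I_2$ be the sets of indices with $w_j$ above and below the sheet. Choose smooth functions as follows:

- $\theta_j\in C_c^\infty(B_j)$, with sum one near a thin layer $h\le y\le h+\ell_0$ lying below $y=H$;
- $\psi_j\in C_c^\infty(t_j-r_j,t_j+r_j)$, with integral one;
- $\beta_j\in C_c^\infty(B_j\setminus\bar D)$, with integral one.

Let $\phi$ be the function on $D$ with $\phi''=f$ that tends to zero as $y\to-\infty$. Extend it across the graph by a reflection of finite order, cut off so as to vanish for $y\ge h+\ell_0$. This extension is linear and bounded in both $C^0$ and $C^{3,1/2}$, and we still call it $\phi$. Define

$$
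\nu_j=\partial(\theta_j\bar\partial\phi).
$$

Then $\nu_j$ is supported in $B_j\setminus D$, and

$$
\|\nu_j\|_{(1)}\le C\varepsilon,\qquad\int\nu_j\,dA=0,\qquad\sum_j\nu_j=\bar\partial\partial\phi .
$$

Take continuous maps $\Xi_k(\chi,t)=\chi+it/2+\Theta_k(\chi,t)$ on $\mathcal C\times[0,T]$, $k=1,2$, with $\|\Theta_k\|_{(1)}\le\varepsilon^{1/2}$. With $e_1=1$ and $e_2=-i$, define the control by

$$
g_k(\chi,t)=-e_k\sum_{j\in I_k}\psi_j(t)\Big[\nu_j\big(\Xi_k(\chi,t)\big)-n_j(t)\,\beta_j(\chi+it/2)\Big], \tag{9}
$$

where $n_j(t)=\int\nu_j(\Xi_k(\chi,t))\,dA(\chi)$. The $j$th term has integral zero and is supported in $B(w_j^\sharp,2r_j)$. Also $\|G\|_{(1)}\le C\varepsilon$, so Lemmas 1–3 apply with $\delta\le C\varepsilon$.

**Step 2: matching the pulses to the characteristics.** Extend $c-\frac12$ and $z_k-\gamma$ from $\mathcal S$ to $\mathcal C$ by a fixed linear operator bounded in $\|\cdot\|_{(0)}$ and $\|\cdot\|_{(1)}$. For $t\le T$, the map $\gamma\mapsto z_k(X(\gamma,t),t)$ is then a diffeomorphism of $\mathcal C$. Its inverse has the form $\chi+it/2+\Theta_k^{\rm new}$, with $\|\Theta_k^{\rm new}\|_{(1)}\le C\varepsilon$.

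We use the composition inequality

$$
\|\Psi\circ Z-\Psi\circ\tilde Z\|_{(0)}\le C\|\Psi\|_{(1)}\|Z-\tilde Z\|_{(0)} \tag{10}
$$

for uniformly Lipschitz $Z,\tilde Z$. It follows by writing the difference as an integral of $\nabla\Psi$ along the segment from $\tilde Z$ to $Z$.

All Lipschitz constants in this paragraph refer to $\|\cdot\|_{(0)}$. By (10), the map $\Theta\mapsto G$ has constant $C\varepsilon$. By Lemma 2, $G\mapsto(c,z_k)$ has constant $C$. The passage to the flow, the composition and the inverse also has constant $C$, by (10) and Gronwall's inequality.

Hence $\Theta\mapsto\Theta^{\rm new}$ is a contraction of the complete set $\{\|\Theta_k\|_{(1)}\le\varepsilon^{1/2}\}$. Its fixed point determines the control associated with $f$. It satisfies

$$
\Xi_k\big(z_k(X(\gamma,t),t),t\big)=\gamma,\qquad\|\Theta_k\|_{(1)}\le C\varepsilon,\qquad n_j=O(\varepsilon^2), \tag{11}
$$

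where the last bound uses $\int\nu_j\,dA=0$.

**Step 3: no analyticity is lost.** Let $\xi(\cdot,t)$ be the inverse of $X(\cdot,t)$, and put $\Phi=\Im\xi-h(\Re\xi)$. We have $L_+\xi=0$ and, for $t\le T$,

$$
\partial_y\xi=i+O(\varepsilon),\qquad L_-\xi=(L_--L_+)\xi=i+O(\varepsilon).
$$

Since $h'$ is bounded, it follows that

$$
L_+\Phi=0,\qquad\partial_y\Phi>0,\qquad L_-\Phi>0 . \tag{12}
$$

Also $\Phi>0$ on $\mathcal S$ at time $T$. Thus $\mathcal D=\{\Phi<0\}\cap(\mathcal S\times[0,T])$ has the invariance properties required in Lemma 3(a).

By (9), $g_k$ vanishes on the open set where $\Xi_k\in D$. By (11), this set contains $z_k(\gamma,t)$ whenever $(\gamma,t)\in\mathcal D$. We conclude that $\mu_\pm=0$ on $\mathcal D$. Therefore

$$
\mathcal U=\big[e^{P_2}-1+i(e^{P_1}-1)\big]_{t=0}
$$

extends $u_\gamma(\cdot,0)$ to $0\le y\le H$, is $O(\varepsilon)$ in $C^{1,1/2}$, and is holomorphic for $0<y<h(x)$. Consequently $\mathcal F(f)$ continues to $D$ as $\mathcal U-\Pi_+u_\gamma(\cdot,0)$, and $\mathcal F(f)\in\mathcal H$.

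**Step 4: $\mathcal F$ is close to the identity.** The chain rule and (11) give, in $\|\cdot\|_{(0)}$,

$$
(\partial g_k)\big(z_k(X(\gamma,t),t),t\big)=-e_k\sum_{j\in I_k}\psi_j(t)\,\partial\nu_j(\gamma)+O(\varepsilon^2).
$$

The function $\partial\nu_j$ is evaluated exactly at $\gamma$, so no derivative is lost. Since $\bar\partial\mathcal U=\mu_+(\cdot,0)+O(\varepsilon^2)$, Lemma 3(b) yields

$$
\bar\partial(\mathcal U-\partial^2\phi)=O(\varepsilon^2)\quad\text{in }C^{0,1/2}(\{0\le y\le H\}). \tag{13}
$$

Next, $g_1+ig_2=-\sum_j\psi_j(t)\nu_j(w+it/2)+O(\varepsilon^2)$ uniformly, with all terms supported in $y\ge b$. Formula (3) and Stokes' theorem give

$$
\hat u_{-n}(0)=-\frac1{\pi i}\int_{y>0}e^{in\xi}\,\bar\partial\partial\phi\,dA+O(\varepsilon^2e^{-bn/2})=\widehat{\phi'}_{-n}+O(\varepsilon^2e^{-bn/2}).
$$

Thus $\mathcal F(f)-f=O(\varepsilon^2)$ on the real axis.

Consider $E=\mathcal U-\Pi_+u_\gamma(\cdot,0)-\partial^2\phi$ on $0\le y\le H$. It is $O(\varepsilon)$, and it equals $\mathcal F(f)-f$ below the graph. By (13) and the Hölder estimate for the Cauchy transform, there is $E_1$ with $\bar\partial E_1=\bar\partial E$ and $\|E_1\|_{(1)}\le C\varepsilon^2$.

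The function $E-E_1$ is holomorphic, $O(\varepsilon^2)$ on $y=0$, and $O(\varepsilon)$ on $y=H$. The three-lines theorem bounds it by $C\varepsilon^{2-y/H}$. Cauchy's estimates now give

$$
\|\mathcal F(f)-f\|_{\mathcal H}\le C\varepsilon^{1+\kappa},\qquad\kappa=\frac{H-\max h}{2H}>0 . \tag{14}
$$

**Step 5: the initial condition.** By (14), for small $\varepsilon$ the map $f\mapsto f_0+f-\mathcal F(f)$ preserves the ball $\|f\|_{\mathcal H}\le\varepsilon$.

This map is continuous for uniform convergence. Indeed, if $f$ converges uniformly within the ball, the functions $\nu_j$ converge in $C^1$ by interpolation. The contraction in Step 2 is uniform in $f$, so the controls converge in $\|\cdot\|_{(0)}$. By Lemma 1, $\mathcal F(f)$ converges on the real axis. Compactness and the identity theorem then give uniform convergence on $D$.

Schauder's theorem provides $f$ with $\mathcal F(f)=f_0$. Both $u(\cdot,0)$ and $u_0$ have zero mean and values in $(1+i)\mathbb R$, so their negative modes determine them. Hence $u(\cdot,0)=u_0$, and the solution of (4) starts from $\Pi\zeta_0$. It decays as stated by Lemma 1.

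**Step 6: reduction to sinks/sources.** The $j$th pulse $G_j(t)$ is supported in $B(w_j,2r_j)$. Its moments $a_l=\int(w-w_j)^lG_j\,dA$ satisfy $a_0=0$ and $|a_l|\le C\varepsilon(2r_j)^l$. Let $\varrho_j$ be smooth, radial about $w_j$, of integral one, and supported in $3r_j<|w-w_j|<4r_j$. Set

$$
Q_j(w,t)=\varrho_j(w)\sum_{l\ge1}2\,\Re\big[-ia_l(t)(w-w_j)^{-l}\big].
$$

This function is real, smooth in $w$, of size $O(\varepsilon)$, and has integral zero. The density $iQ_j$ has the same moments as $G_j$, and so induces the same velocity outside $B(w_j,5r_j)$. We replace $G_j$ by $iQ_j$.

Finally, let $m(0)=\langle\zeta_0\rangle$ and $d\bar m/dt=\langle W(z,t)\rangle$. Then $m=O(\varepsilon)$, and $m$ equals a constant $m_\infty$ for $t\ge T$. The sheet $z+m$ solves (1), with initial perturbation $\zeta_0$ and control $i\sum_jQ_j(w-m(t),t)$. For small $\varepsilon$ this control is compactly supported in $\omega$. ∎

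## 6. Discussion and Conclusions

For the untruncated sheet, the relevant property of an actuator arrangement is the geometry of its shadow. Unstable information approaches the sheet through the complex plane at half the velocity jump, and the actuators must intercept it along a closed curve. Fixed actuators can do so only by covering the whole period. Moving actuators can do so one place at a time. In dimensional terms, Corollary 3 gives the threshold $(d/L)^2+(2v/\Delta U)^2=1$, so an arbitrarily small disc suffices once it can move as fast as the streams.

These findings are consistent with those of Protas & Sakajo (2018). Each of their truncated systems is controllable with enough actuators. Theorem 3 shows that no finite array passes to the limit, even though each wavenumber separately may be controllable.

Our conditions do not match for every moving arrangement. A shadow may close around the cylinder only along curves with overhangs, and then neither theorem decides the question for large $R$. Boundedness of $h'$ is used in (12): stable waves emitted beneath an overhang can enter the region where analyticity is needed. We leave this case open, as well as equality in Corollary 3.

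The controls of Theorem 1 are open-loop and require actuators of positive area. The solutions they produce remain sensitive to nonanalytic disturbances. Feedback realizations, solid walls and moving point actuators are natural next problems.

## Appendix A. Fourier Estimates

Unfolding the cotangent and expanding gives, as in Duchon & Robert (1988),

$$
V[z]=\frac1{2\pi i}\sum_{k\ge1}(-1)^k\,\mathrm{pv}\!\int_{\mathbb R}\Big(\int_0^1\zeta_\gamma(\gamma-\tau\beta)\,d\tau\Big)^k\frac{d\beta}\beta .
$$

The $k$th term is a $k$-linear Fourier multiplier acting on $\zeta_\gamma$, with symbol

$$
\frac{(-1)^{k+1}}2\int_{[0,1]^k}\operatorname{sgn}(\tau_1n_1+\dots+\tau_kn_k)\,d\tau .
$$

This symbol has modulus at most $1/2$, and the term $k=1$ is $\frac i2|D|\zeta$. For the actuation we use

$$
W(z)=\sum_{k\ge0}\frac{W^{(k)}(\gamma)}{k!}\zeta^k,\qquad|\widehat W_n|\le Ce^{-b|n|}|G| .
$$

Let $\rho\in\{0,b/2\}$. On the set $\|\zeta\|_\rho+|G|\le\delta$, with $\delta$ small, the algebra property of $|\cdot|_\rho$ gives

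$$
|F-W|_\rho\le C\delta^2,\qquad|F-\tilde F|_\rho\le C\delta\|\zeta-\tilde\zeta\|_\rho+C|G-\tilde G| . \tag{15}
$$

*Proof of Lemma 1.* Bounded solutions of (4) are characterized by the equations, for $n\ne0$,

$$
\begin{aligned}
\hat u_n(t)&=-\int_t^\infty e^{-|n|(t'-t)/2}\,\widehat{(F+iF^*)}_n\,dt',\\
\hat s_n(t)&=e^{-|n|t/2}\hat s_n(0)+\int_0^te^{-|n|(t-t')/2}\,\widehat{(F-iF^*)}_n\,dt' .
\end{aligned}\tag{16}
$$

They preserve the reality conditions on $u$ and $s$. Define

$$
\mathcal N_\nu(f)=\sum_ne^{b|n|/2}\sup_te^{\nu t}|\hat f_n(t)| ,
$$

so that $\mathcal N_{\nu+\nu'}(fg)\le\mathcal N_\nu(f)\,\mathcal N_{\nu'}(g)$. For $\nu\in\{0,1/2\}$, direct integration shows that the right sides of (16) define a function $\zeta=(u-s)/2i$ with

$$
\mathcal N_\nu(\zeta_\gamma)\le C|s_0'|_{b/2}+C\,\mathcal N_{2\nu}(F).
$$

The expansions above give

$$
\mathcal N_{2\nu}(F)\le C\,\mathcal N_\nu(\zeta_\gamma)^2+C\sup_te^{2\nu t}|G(t)| ,
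$$

together with the corresponding estimate for differences. The contraction principle with $\nu=0$ gives existence and Lipschitz dependence. With $\nu=1/2$ it gives the decay.

For uniqueness, take two small solutions with the same $s_0$ and $G$, and put $\mathcal I=\int_0^\infty e^{-t/4}\|\zeta-\tilde\zeta\|_0\,dt$. Fubini's theorem in (16) gives

$$
\mathcal I\le C\int_0^\infty e^{-t/4}|F-\tilde F|_0\,dt .
$$

By (15) with $\rho=0$, the right side is at most $\mathcal I/2$. Hence $\mathcal I=0$. ∎

## Appendix B. Transport Estimates

*Proof of Lemma 2.* On $y\ge a/4$, the fields $U_+$ and $U_-^*$ are holomorphic, depend Lipschitz continuously on the sheet, and are constant for the flat sheet. Lemma 1 and the Hölder estimates for the Cauchy transform $W$ therefore give, on $y\ge a/2$,

$$
\|\partial A_k\|_{(1)}\le C\delta,\qquad\|\partial A_k-\partial\tilde A_k\|_{(0)}\le C\|G-\tilde G\|_{(0)} . \tag{17}
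$$

Let $Y^0$ denote the holomorphic solution. Both $Y^0$ and $\partial_tY^0$ are $O(\delta)$, with all spatial derivatives, on $a\le y\le3a$. They depend Lipschitz continuously on $G$ there.

Consider first a linear equation $L_\pm r=J$, with $\|c-\frac12\|_{(1)}$ small and $r=J=0$ for $y\le2a$. For the minus sign, we also prescribe $r(0)=r_0$, vanishing for $y\le2a$. The solution is found by integrating $J$ forward along $+$ characteristics, or backward along $-$ characteristics. These descend, so no condition is needed at $y=H$. The integration lasts at most a time $T$, over which the flows are bounded in $C^{1,1/2}$. Hence

$$
\|r\|_{(k)}\le C\big(\|J\|_{(k)}+\|r_0\|_{(k)}\big),\qquad k=0,1, \tag{18}
$$

with $r_0$ absent for the plus sign.

Let $\mathcal B$ be the set of continuous $Y$ with $Y=Y^0$ for $y\le2a$ and $\|Y\|_{(1)}\le C_0\delta$. It is complete in $\|\cdot\|_{(0)}$. Given $Y\in\mathcal B$, compute $P_k$ and $c$. Obtain $z_k$ by integrating $\partial_yz_k=ie^{P_k}$ from its known values on $y=a$, and then form $J_\pm$.

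Let $\eta(y)$ be a smooth cutoff equal to one for $y\le2a$ and zero for $y\ge3a$. Define $Y^{\rm new}=\eta Y^0+r$ by

$$
L_\pm r_\pm=J_\pm-L_\pm(\eta Y^0_\pm),\qquad r_-(0)=\big[s_0'-\mathcal Q(Y)-\eta Y^0_-\big]_{t=0},
$$

where $\mathcal Q(Y)=(e^{P_2}-1-P_2)-i(e^{P_1}-1-P_1)$ vanishes to second order at $Y=0$. These data vanish for $y\le2a$. By (17) and (18),

$$
\|Y^{\rm new}\|_{(1)}\le C\delta+C(C_0\delta)^2 ,
$$

with $C$ independent of $C_0$ when $C_0\delta$ is small. So $\mathcal B$ is preserved for a suitable $C_0$.

For two inputs $Y,\tilde Y$, the difference $d=Y^{\rm new}-\tilde Y^{\rm new}$ satisfies

$$
L_\pm d_\pm=J_\pm-\tilde J_\pm-(L_\pm-\tilde L_\pm)\tilde Y_\pm^{\rm new}.
$$

By (10) and (17), the right side and the initial value of $d_-$ are bounded in $\|\cdot\|_{(0)}$ by $C\delta\|Y-\tilde Y\|_{(0)}$, where $C$ now depends on $C_0$. By (18) the map is a contraction, and its fixed point solves (5).

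For the fixed points belonging to two different controls, apply the same estimate to $d-\eta(Y^0-\tilde Y^0)$. Using (17), we obtain

$$
\|Y-\tilde Y\|_{(0)}\le C\delta\|Y-\tilde Y\|_{(0)}+C\|G-\tilde G\|_{(0)} .
$$

This proves the Lipschitz dependence of $Y$, and that of $z_k$ follows by integration in $y$. ∎
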